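# A Dichotomy for Exact Search in Probabilistic Constraint Logic Programming

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines when the most probable proof tree of a log-linear model can be found efficiently if properties may overlap, be disconnected, and be arbitrarily large. Properties are drawn from a template, which may be any finite-state family of subgraphs with boundedly many components.

We show that every template falls into one of two cases. In the first, each model compiles in polynomial time into an unambiguous weighted tree automaton, which gives exact search, normalization and expectations. In the second, search is NP-hard even to approximate, normalization is #P-hard, and equivalent automata can require exponentially many states. A criterion decidable in polynomial time separates the cases. For subtrees of any size with at most $k$ open goals in binary proof trees, the optimal exponent of the running time is $\Theta(2^{k/2})$ under the Exponential Time Hypothesis.

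## 1. Introduction

Riezler (1997) ranks the proof trees of a constraint logic program by a log-linear model whose properties are subgraphs of those trees. Once the proof trees of a query have been packed into a chart, such a model raises two problems.

1. Given a chart and a list of weighted properties, how can the most probable proof tree be found?
2. Given the same input, how can the total weight of the chart and the expected property counts be computed?

The first problem is ambiguity resolution. The second supplies the expectations needed for estimation from unparsed data. Riezler gives a dynamic program for the first when properties are connected and mutually disjoint. For overlapping or disconnected properties he sees no alternative to exhaustive search or approximation. He treats the second problem by Monte Carlo methods.

Later work has found further tractable cases. Miyao and Tsujii (2002) handle properties that are local to a packed forest. Geman and Johnson (2002) allow nonlocal properties at a cost exponential in the width of their interaction graph, and Bauer and Nakajima (2019) add global terms to models of bounded width. On strings, contiguous patterns of any length are tractable (Ye et al. 2009; Kolmogorov and Takhanov 2016). On trees, recording all partial matches can take exponentially many states (Hoffmann and O'Donnell 1982), and nonlocal properties are usually decoded approximately (Huang 2008). The hardness theorem of Sima'an (1996) concerns a different difficulty, the summation over derivations of one tree.

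Results on constraint satisfaction do not locate the boundary either. The classification of Grohe (2007) assumes bounded arity. For unbounded arity, Carbonnel et al. (2020) give sufficient conditions for tractable optimization. In our problem the properties have unbounded size, and the tree on which they lie is itself being chosen.

The aim of this paper is to find the exact boundary for finite-state families of properties. The only obstruction turns out to be that a single occurrence can make two independent choices among unboundedly many positions. Without it, each occurrence can be recognized partly from above and partly from below, using polynomially many states. With it, arbitrary pairwise interactions can be encoded.

Several tools have precedents. Combining two deterministic passes is the idea of Schützenberger's (1961) bimachines. Counting states by means of private elements follows Sæther et al. (2015). Our switches resemble the criterion of Weber and Seidl (1991) for unbounded ambiguity. For properties of bounded size, the role of complete bipartite graphs parallels the theorem of Gurski and Wanke (2000).

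Section 2 defines charts and templates, and Sect. 3 illustrates the obstruction. Section 4 turns it into a finite criterion. Section 5 proves the dichotomy (Theorem 8). Section 6 finds the exponent for subtrees with few open goals. Section 7 treats families that are not finite-state, and Sect. 8 concludes.

## 2. Proof Trees, Charts and Properties

Fix a finite set of *sorts*, each with a rank of at most $r$, and at least one of rank 0. Every clause has a sort, whose rank is the number of relational atoms in its body. Arbitrarily many clauses may have the same sort.

A *proof tree* is an ordered tree labeled by clauses, with one child for each body atom. Linear resolution sequences are the case $r=1$. Replacing clauses by their sorts gives the *skeleton*. A *context* is a tree with one empty leaf, its *foot*. A node $v$ cuts a tree into its *inside*, the subtree at $v$, and its *outside*, the context with foot at $v$.

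**Definition 1 (chart).** A chart is a finite acyclic set of productions $J\to\rho(J_1,\dots,J_k)$ together with a goal item. Here the $J$'s are items, $\rho$ is a clause of rank $k$, and each production has a positive rational weight. A derivation $x$ of the goal spells a proof tree, and $p_0(x)$ is the product of its production weights.

Items may carry constraints that properties do not see. The cost of building the chart depends on the constraint language, so we take the chart as input.

A *marking* declares each node *read*, *skipped* or *blank*. Read and skipped nodes are *marked*. A *component* is a maximal connected set of marked nodes. A *hole* is a blank child of a marked node.

**Definition 2 (template).** A template is a deterministic bottom-up finite automaton on marked skeletons, with state set $Q$. The accepted markings are its *occurrences*. We require that, for some constant $c$, every occurrence has at most $c$ components, and that each skipped node of an occurrence has a marked child. The *type* of a node is the state reached on its subtree when all nodes are blank.

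Thus the shapes of the components and their relative positions may be constrained by any monadic second-order formula (Thatcher and Wright 1968). Skipped nodes give gaps of specified length, and separate components give gaps of variable length.

**Definition 3 (model).** The *key* of a marking of a proof tree lists its components in preorder of their roots. Each component is written as a term showing the clause at every read node, the sort at every skipped node, and the type at every hole. A *model* is a finite list of keys $\chi$, its *properties*, with positive rational weights $\pi_\chi=e^{\lambda_\chi}$. Let $\nu_\chi(x)$ be the number of occurrences in $x$ with key $\chi$, and put
$$W(x)=\prod_\chi \pi_\chi^{\nu_\chi(x)},\qquad Z=\sum_x p_0(x)W(x),\qquad p_\lambda(x)=Z^{-1}p_0(x)W(x).$$

Types record whatever the template tests about omitted subtrees. If it tests only the shape of a connected subgraph, one type suffices. If occurrences have bounded size, an untyped property is a bounded set of typed ones.

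For a fixed template, the input consists of a chart and a model. BEST asks for a most probable derivation, and SUM asks for $Z$. We write $N$ for the length of the input plus the largest number of nodes in a derivation.

## 3. Dynamic Programming and Overlapping Properties

Consider a long left-branching spine with a leaf to the right of each spine node. Let an occurrence read a segment of the spine, of any length, and some of these leaves.

Suppose it reads only the leaf at the bottom of the segment. At a cut on the spine, the outside parts of all partial matches are then nested, so it is enough to remember the longest. If it reads only the leaf at the top, the same holds for the inside parts. If it reads both leaves, however, any two leaves can be given a joint weight. The following definition isolates this last situation.

**Definition 4 (crossing).** A $t$-crossing consists of a skeleton, a node $v$, nodes $a_1,\dots,a_t$ outside $v$, nodes $b_1,\dots,b_t$ inside $v$, and occurrences $X_{ij}$ for $1\le i,j\le t$. Among these $2t$ nodes, $X_{ij}$ reads exactly $a_i$ and $b_j$.

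## 4. A Criterion for Templates

Call a state *useful* if it appears in the run of some occurrence. The notions below refer to useful states only.

**Definition 5 (breadth).** A family of markings of one skeleton or context is *irredundant* if each member reads a *private* node that no other member reads.

The inside breadth $\beta_\downarrow(q)$ is the supremum of the sizes of irredundant families on a skeleton whose members all evaluate to $q$. The outside breadth $\beta_\uparrow(q)$ is the corresponding supremum for markings of a context that lead from $q$ at the foot to acceptance. Put
$$\tau=\max_q\min\{\beta_\downarrow(q),\beta_\uparrow(q)\}.$$

**Definition 6 (switch).** A switch consists of states $p,p'$, possibly equal, a skeleton context $C$, and three markings of $C$. From foot to root these lead from $p$ to $p$, from $p$ to $p'$, and from $p'$ to $p'$. Some node is read by the second marking only.

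A marking *passes through* the switch if it agrees with the second marking on a copy of $C$ and has state $p$ at the foot of that copy. A template has a *double switch* if some occurrence passes through two switches on disjoint copies.

Lemma 1 shows that switches are the only source of large breadth.

**Lemma 1.** *For every template there is a number $t_0$ with the following property. In any irredundant family of at least $t_0$ markings of a skeleton, or of a context with a fixed state at its foot, some member passes through a switch.*

*Proof.* Descend from the root, always entering a child whose subtree has the most private nodes. One step changes their number from $n$ to at least $(n-1)/r$. For a large family the number therefore decreases strictly many times.

We obtain nodes $v_0,\dots,v_m$ on a path, numbered upwards, with $m$ as large as we wish. The context between $v_{i-1}$ and $v_i$ contains the private node $a_i$ of a member $X_i$. If the tree has a foot, retain at least half of the $v_i$ so that all or none of their subtrees contain it. The contexts between them then avoid the foot.

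Color each pair $i<j$ by the state of $X_j$ at $v_i$ together with the state of $X_i$ at $v_j$. By Ramsey's theorem there are $i_1<\dots<i_5$ whose pairs all have one color $(p,p')$.

Let $C$ be the context between $v_{i_2}$ and $v_{i_4}$. On $C$, the marking $X_{i_5}$ leads from $p$ to $p$, the marking $X_{i_3}$ from $p$ to $p'$, and $X_{i_1}$ from $p'$ to $p'$. Only $X_{i_3}$ reads $a_{i_3}$, which lies in $C$. ∎

**Proposition 2.** *The following are equivalent:*

1. *the template has no double switch;*
2. *$\tau<\infty$;*
3. *its crossings have bounded size.*

*If they fail, a $t$-crossing on $O(t)$ nodes can be constructed in time polynomial in $t$. The conditions can be decided in time polynomial in the size of the transition table.*

*Proof.* (1)⇒(2). Suppose both breadths of $q$ are infinite. By Lemma 1, some marked skeleton evaluating to $q$ passes through a switch. So does some marked context leading from $q$ to acceptance. Joining them gives a double switch.

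(2)⇒(3). In a $t$-crossing, group the occurrences $X_{ii}$ by their state at $v$. Each group is irredundant on both sides of $v$, so $t\le |Q|\tau$.

(3)⇒(1). Given a double switch, replace each of its two contexts by a stack of $t$ copies. On the first stack, let $X_{ij}$ use the switch's first marking below copy $i$, its second on copy $i$, and its third above. Treat the other stack likewise with index $j$.

The states at the ends of both stacks are unchanged, so $X_{ij}$ is an occurrence. Of the copies of the two distinguished nodes it reads only number $i$ in the first stack and number $j$ in the second. The subtree at the top of one stack avoids the other stack. Cutting there gives a $t$-crossing on $O(t)$ nodes.

To decide (1), run three copies of the automaton on a common skeleton. Add a bit recording whether some node has been read by the second copy only. A switch for $(p,p')$ exists exactly when a context leads from $(p,p,p',0)$ to $(p,p',p',1)$.

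Two switches $(p_1,p_1')$ and $(p_2,p_2')$ on useful states can be combined in one of two ways. Either a context leads from $p_1'$ to $p_2$, or contexts lead from $p_1'$ and $p_2'$ to different arguments of a useful transition. All these tests are reachability computations. ∎

By condition 3, the criterion depends only on the set of occurrences, and not on the automaton chosen for it.

## 5. Search Methods

### 5.1 Templates without a Double Switch

Assume $\tau<\infty$. Call a useful state *low* if $\beta_\downarrow(q)\le\tau$, and *high* otherwise. A high state has $\beta_\uparrow(q)\le\tau$. Put
$$\omega=\sum_{q\text{ low}}\beta_\downarrow(q)+\sum_{q\text{ high}}\beta_\uparrow(q)\le |Q|\tau .$$
Lemma 3 provides a place at which each occurrence can be counted.

**Lemma 3.** *In the run of an occurrence, the parent of a high node is high and its siblings are low.*

*Proof.* Let a node have state $q$ and let its children have states $q_1,\dots,q_k$. Replace the marking below child $j$ by the members of an irredundant family for $q_j$, leaving everything else fixed. This shows that $\beta_\downarrow(q)\ge\beta_\downarrow(q_j)$, and that $\beta_\uparrow(q_i)\ge\beta_\downarrow(q_j)$ for $i\ne j$.

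If $q_j$ is high, then $q$ is high by the first inequality. By the second, $\beta_\uparrow(q_i)>\tau$, which forces $\beta_\downarrow(q_i)\le\tau$. ∎

The high nodes of an occurrence, if there are any, thus form a path from the root. We call its last node the *pivot*. It is the only high node all of whose children are low.

We next define the information kept at a node $v$ of a proof tree. Markings of either side of $v$ have keys as in Definition 3, with the following additions.

- An inside key also says whether $v$ is marked.
- An outside key shows a foot symbol at $v$ if the parent of $v$ is marked. It also gives the preorder position of $v$ among the roots of its components.

An outside key depends on the inside of $v$ only through the type of $v$.

A *piece* is either a subterm of a component of a listed property, or such a component with one subterm replaced by the foot. There are at most $2N$ pieces. A key is *relevant* if all its components are pieces. Cutting a listed property gives relevant keys, and relevance is preserved when a marking is restricted to a smaller inside or outside.

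**Definition 7 (profile).** An inside marking is *tracked* if its key is relevant and its state is low. An outside marking is *tracked with state $q$* if its key is relevant, $q$ is high, and it leads from $q$ to acceptance.

The inside profile $I_v$ consists of the type of $v$ and the multiset of pairs (state, key) of tracked inside markings. The outside profile $O_v$ is the corresponding multiset for the outside.

Every tracked marking extends to an occurrence in some tree, and so has at most $c$ components. There may be many tracked markings, but Lemma 4 shows that a few of them cover the rest.

**Lemma 4.** *On either side of $v$ there is a set $\mathcal G$ of at most $(2c+2)\omega+1$ tracked markings with the following property. Every node read by a tracked marking is read by a member of $\mathcal G$, and likewise for marked nodes.*

*Proof.* An irredundant family of tracked markings has at most $\omega$ members, as one sees by grouping them by state. A minimal family covering the read nodes is irredundant. It therefore has at most $\omega$ members.

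Let $X_1,\dots,X_t$ be a minimal family covering the marked nodes. Each $X_i$ marks a node $u_i$ that the others leave blank. From $u_i$, descend within $X_i$ until a read node $\ell_i$ is reached. By Definition 2 the descent can get stuck only on the outside, at the parent of $v$.

These paths are disjoint, because two descending paths meet only if one contains the top of the other. Hence at most one gets stuck, and we discard that index.

If $X_j$ reads $\ell_i$ with $i\ne j$, then the root of one of its components lies on the $i$-th path, since $X_j$ does not mark $u_i$. So each $X_j$ reads at most $c$ such nodes. Join $i$ and $j$ whenever this happens. Any $s$ vertices of the resulting graph span at most $cs$ edges, so the graph is $(2c+1)$-colorable. Each color class is irredundant, whence $t\le(2c+1)\omega+1$.

Take $\mathcal G$ to be the union of the two covers. ∎

In the next two statements, $K$ denotes a constant depending only on the template.

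**Lemma 5.** *Over all proof trees built from the input clauses, there are at most $KN^{O(c^2(\omega+1))}$ profiles. Each has at most $KN^{O(c)}$ entries, counted with multiplicity.*

*Proof.* Fix a side of $v$ and take $\mathcal G$ from Lemma 4. Its members have $g=O(c^2(\omega+1))$ components in all. Let $U$ be their union, and call the maximal connected subsets of $U$ *regions*. We record three things.

First, record the piece describing each component.

Second, record where each component starts. Its root may be the root of a region, in which case we record a number for that region. Otherwise its parent belongs to a component with a strictly higher root, and we record that component and the position in it. By induction on depth, this determines the address of every node of $U$ within its region. We then know the sorts on $U$, the clauses at the nodes read by $\mathcal G$, and the types at the holes of $U$.

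Third, consider the connected parts that remain after deleting $U$. At most $g+1$ of them have a region root or the foot directly below them. For each of these, record where it hangs, what lies directly below it and in which order, and the function on states that it induces when blank. Every other part is either a whole subtree at a hole of $U$ or the entire inside. Also record the type of $v$.

There are $KN^{O(g)}$ such records. A record determines the state and key of every marking that marks only nodes of $U$ and reads only nodes read by $\mathcal G$. On the outside it determines, in the same way, the states from which such a marking accepts. By Lemma 4, all tracked markings are of this kind. Hence the record determines the profile.

Finally, $|U|\le gN$, and a tracked marking is determined by at most $c$ pieces and their roots in $U$. This gives the second bound. ∎

We can now remove the nonlocal properties from the model.

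**Theorem 6.** *If the template has no double switch, then in time $KN^{O(rc^2(\omega+1))}$ one can construct a tree automaton with positive rational weights and the following property. Every proof tree $x$ over the input clauses has exactly one accepting run, and this run has weight $W(x)$.*

*Proof.* We first show that profiles can be computed locally. Let $v$ carry the clause $\rho$ and have children $v_1,\dots,v_k$.

An inside marking at $v$ consists of a mark at $v$ and inside markings at the children. If it is tracked, then so are these, by Lemma 3 and the preservation of relevance. Its state and key can be computed from theirs and from the types of the children. Thus $I_v$ is a function of $\rho,I_{v_1},\dots,I_{v_k}$.

An outside marking at $v_j$ consists of an outside marking at $v$, a mark at $v$, and inside markings at the siblings of $v_j$. If it is tracked, then again so are its parts. Thus $O_{v_j}$ is a function of $j,O_v,\rho,I_{v_1},\dots,I_{v_k}$. Both functions are evaluated by running through all combinations of entries.

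The states of the new automaton are the pairs $(I,O)$ that occur at a node of some proof tree. Its transitions are the rules
$$(I,O)\to\rho\big((I_1,O_1),\dots,(I_k,O_k)\big)$$
that agree with the two functions. A state is accepting if $O$ is the profile of the empty context.

To construct the automaton, first generate the inside profiles bottom-up. Then generate the pairs top-down from the accepting ones. Every pair generated does occur, since replacing a subtree by one of the same type preserves the outside profile. Lemma 5 now gives the time bound. The run on a tree is unique, because its inside profiles are forced from below and its outside profiles are then forced from above.

It remains to assign weights. For a transition, consider every choice of an entry of $O$, a mark, and an entry of each $I_j$, such that the states obey the template's transition function. Assemble the key. If it is a listed property $\chi$, multiply the weight of the transition by $\pi_\chi$, counting entries with multiplicity.

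These choices correspond bijectively to the occurrences of listed properties whose pivot is the current node. Occurrences without a pivot are the entries with accepting state in the root's inside profile. We put their factors into the weight of the accepting state. Each occurrence then contributes exactly once. ∎

### 5.2 Templates with a Double Switch

Theorem 7 shows that in the remaining case approximation is of no help.

**Theorem 7.** *Suppose the template has a double switch.*

1. *BEST is NP-hard and SUM is #P-hard, even when $p_0\equiv1$.*
2. *For every $\varepsilon>0$, both the largest weight and $Z$ are NP-hard to approximate within a factor $2^{N^{1-\varepsilon}}$.*
3. *For every $t$ there is a model with $t$ properties, each on $O(t)$ nodes, such that every real-weighted tree automaton computing $W$ has at least $2^t$ states.*

*Proof.* Use Proposition 2 to construct a crossing with indices $0,\dots,t$. Give every node its own clause. For $i\ge1$, give each of $a_i$ and $b_i$ a second clause of the same sort. A chart with one item per node generates all choices. Write $\xi_i=1$ if $a_i$ carries its first clause and $\xi_i=0$ otherwise, and define $\eta_j$ likewise for $b_j$. Thus $\xi_0=\eta_0=1$.

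Let $\chi_{ij}$ be the key of $X_{ij}$ when all first clauses are used. Each of its components contains a read node, whose clause can appear at only one position. Hence no other marking can have this key. The skeleton, and with it every type, is fixed. Therefore
$$\nu_{\chi_{ij}}=\xi_i\eta_j .$$

Given a graph on $\{1,\dots,t\}$ with edge set $E$, put
$$s(\xi,\eta)=\sum_{i\ge1}\xi_i-(t+1)\Big(\sum_{i\ge1}(\xi_i+\eta_i-2\xi_i\eta_i)+\sum_{ij\in E}\xi_i\eta_j\Big).$$
Then $s\ge0$ exactly when $\xi=\eta$ describes an independent set, and in that case $s$ is its size. Write $s=\sum_{i,j\ge0}s_{ij}\xi_i\eta_j$ and set $\pi_{\chi_{ij}}=2^{Bs_{ij}}$ for an integer $B>2t$. This gives $W=2^{Bs}$.

A best derivation now yields a maximum independent set. The derivations with $s<0$ contribute less than 1 to $Z$. So the digits of $\lfloor Z\rfloor$ in base $2^B$ count the independent sets of each size, and counting independent sets is #P-hard (Provan and Ball 1983). This proves (1).

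We have $N\le Bt^{O(1)}$. Choose $B$ to be a power of $t$ large enough that $2t$ and $N^{1-\varepsilon}$ are at most $B/4$. If $\alpha$ is the independence number, the binary logarithms of both quantities in (2) lie in $[B\alpha,B\alpha+2t]$. An approximation within the stated factor determines $\alpha$.

For (3), list only $\chi_{11},\dots,\chi_{tt}$, each with weight 2. With rows $\xi$ and columns $\eta$, the values of $W$ form the $t$-th Kronecker power of $\left(\begin{smallmatrix}1&1\\1&2\end{smallmatrix}\right)$, which has rank $2^t$. Summing over the state at $v$ shows that an automaton with $n$ states gives rank at most $n$. ∎

### 5.3 Summary

The preceding results combine into our main theorem.

**Theorem 8 (dichotomy).** *Every template falls under exactly one of the following cases, and the case can be decided in polynomial time.*

- *There is no double switch. Then BEST, SUM and all expectations $p_\lambda[\nu_\chi]$ can be computed exactly in polynomial time.*
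- *There is a double switch. Then BEST is NP-hard, SUM is #P-hard, and the further lower bounds of Theorem 7 hold.*

*Proof.* Only the first case remains. Take the product of the chart with the automaton of Theorem 6. This is an acyclic chart of polynomial size. Its derivations correspond bijectively to the original ones and have weights $p_0(x)W(x)$. Each of its weights accounts for a known number of occurrences of each property. The Viterbi and inside-outside recursions therefore give the required quantities. Since derivations have at most $N$ nodes, all numbers have polynomial length. ∎

Multiplying every $\pi_\chi$ by an indeterminate $z$ gives the polynomials $p_\lambda[\nu_\chi z^{\nu_\#}]$, where $\nu_\#=\sum_\chi\nu_\chi$. So in the first case the update equations of Riezler's estimation algorithm can be set up exactly on finite charts. Taking products of automata also shows that a fixed finite set of templates is tractable whenever each member is.

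The table gives some examples. Sorts are assumed to designate a head child, and a *modifier* is the subtree at any other child. The last column applies condition 3 of Proposition 2.

| An occurrence consists of | Case | Reason |
|---|---|---|
| a descending path of any length with at most $k$ skipped nodes | tractable | The longest outside part skips $t-1$ of the $a_i$. |
| a descending path ending in a complete subtree | tractable | The outside parts are nested unless the whole inside is read. |
| a segment of a left spine with a side leaf at its top | tractable | The inside parts are nested. |
| a segment of a left spine with side leaves at both ends | hard | See Sect. 3. |
| an arbitrary connected subgraph | hard | It includes the preceding row. |
| a lexical head and one complete modifier | tractable | The inside part is everything or the lexical head of $v$. |
| two modifiers of the same head | hard | Choose them above and below $v$ on a head path. |

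## 6. Subtree-Properties with Few Open Goals

Riezler proposes growing properties by resolving one open goal at a time. The open goals of a subtree are its holes, and their number governs the cost of search. Take one sort of rank 0 and one of rank 2. Let $T_k$ accept the markings with one component, no skipped nodes and at most $k$ holes. There is no bound on their size.

**Theorem 9.** *BEST and SUM for $T_k$ can be solved in time $f(k)N^{O(2^{k/2})}$. Unless the Exponential Time Hypothesis fails, BEST cannot be solved in time $f(k)N^{o(2^{k/2})}$ for any computable $f$.*

*Proof.* Use one state for blank subtrees and one for a finished component. The first has inside breadth 0 and the second has outside breadth 0. At marked nodes use states $h=0,\dots,k$ counting the holes so far. We claim that
$$\beta_\downarrow(h)=2^h,\qquad 2^{k-h}\le\beta_\uparrow(h)\le2^{k-h+1}.$$

On the inside, each marking contains the ancestors of its nodes. Hence the private nodes of an irredundant family are the leaves of the tree they span. At each branching of that tree above a private node, its marking has a hole in the other branch. So each leaf lies below at most $h$ branchings, and there are at most $2^h$ leaves. The root-to-leaf paths of a complete tree of depth $h$ attain this bound. Placing a complete tree of depth $k-h$ beside the foot gives the lower bound on $\beta_\uparrow(h)$.

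On the outside, at most one private node is an ancestor of the foot. The others lie in subtrees hanging from the path above the foot. Number the subtrees that contain private nodes $0,1,\dots$ upwards. A marking whose private node is in subtree $\ell$ has a hole in each lower one. By the inside argument, subtree $\ell$ contains at most $2^{k-h-\ell}$ private nodes. Summing proves the claim.

It follows that $\tau=\Theta(2^{k/2})$. Both sums defining $\omega$ are bounded by geometric series, so $\omega=O(2^{k/2})$. Theorem 6 gives the upper bound.

For the lower bound, let $t=2^{\lfloor k/2\rfloor}$. Take a complete binary tree with leaves $a_1,\dots,a_t$ in its left half and $b_1,\dots,b_t$ in its right half. The path from $a_i$ to $b_j$ has $2\log_2t\le k$ holes.

Given a graph on $n$ vertices, give each leaf its own $n$ clauses, one per vertex. Give weight 2 to the path from $a_i$ to $b_j$ with end vertices $u,u'$ if $i=j$ and $u=u'$, or if $i\ne j$ and $uu'$ is an edge. Weight $2^{t^2}$ is attainable exactly when the graph has a $t$-clique, and $N\le t^{O(1)}n^3$.

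Under the hypothesis, $t$-cliques cannot be detected in time $f(t)n^{o(t)}$ (Chen et al. 2006). Adding universal vertices reduces general $t$ to powers of two. ∎

## 7. Arbitrary Sets of Properties

For connected shapes, the size of an equivalent automaton can be estimated without any finite-state assumption. Let $\mathcal S$ be an arbitrary set of shapes of single components, with untyped holes, in which each skipped node has a marked child. The occurrences are the markings whose shape is in $\mathcal S$.

Define a *$t$-matching* like a $t$-crossing, but require only the occurrences $X_{ii}$. Let $\mu$ be the supremum of the sizes of matchings. For a template, the proof of Proposition 2 shows that $\mu$ is finite exactly when there is no double switch.

**Theorem 10.** *For every finite $t\le\mu$, some model with $t$ properties requires a weighted tree automaton with at least $2^t$ states. If $\mu<\infty$, every model of size $N$ is computed by a rational-weighted tree automaton with $N^{O((\mu+1)\log N)}$ states.*

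*Proof.* The first assertion is proved exactly as Theorem 7(3).

For the second, the least number of states over a field equals the rank of the matrix $W(C[y])$, whose rows are contexts $C$ and whose columns are trees $y$ (Bozapalidis and Louscou-Bozapalidou 1983). Occurrences lying on one side of the foot $v$ only rescale rows or columns. It therefore suffices to bound the rank of
$$\prod_e\big(1+(\pi_e-1)f_e(C)g_e(y)\big).$$
Here $e$ ranges over the at most $N$ ways of cutting a property at a marked node other than its root. The functions $f_e$ and $g_e$ indicate that its upper and lower parts match.

Regard each part as a set of *facts*. There is one fact for the sort of each marked node and one for the clause of each read node, with positions taken relative to $v$. The sort fact of an ancestor also says which child leads to $v$.

For disjoint sets $F,E$ of cuts, put
$$M(F,E)=\prod_{e\in F}f_eg_e\prod_{e\in E}\big(1+(\pi_e-1)f_eg_e\big).$$
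Call a triple $(e,\alpha,\beta)$ *live* if $e\in E$ is consistent with each member of $F$, and $\alpha,\beta$ are an upper and a lower fact of $e$ belonging to no member of $F$.

Suppose no triple is live. On the support of the first product, each $e\in E$ then satisfies $f_eg_e\equiv0$, or $f_e\equiv1$, or $g_e\equiv1$. Hence $M(F,E)$ has rank at most 1.

Otherwise, say that one live triple *kills* another if moving its cut into $F$ makes the other cease to be live. Take $t$ triples none of which kills another. Their cuts are pairwise consistent and anchored at $v$, so they all match in one tree. There each has an upper and a lower fact not shared by the others.

An unshared clause fact gives a private read node. An unshared sort fact at a node that is not a proper ancestor of $v$ also gives one, by descending to a read node. At most one cut has an unshared sort fact at a proper ancestor. Hence $t\le\mu+1$.

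If there are $n$ live triples, Turán's theorem shows that the undirected graph of killings has average degree at least $n/(\mu+1)-1$. So some triple kills at least $n/(2\mu+2)$ triples, counting itself. Expand at its cut $e$:
$$M(F,E)=M(F,E-e)+(\pi_e-1)\,M(F+e,E-e).$$

Start from $F=\emptyset$, where at most $4N^3$ triples are live, and repeat. Along every branch, $F$ grows only $O((\mu+1)\log N)$ times. With a fixed rule for choosing $e$, each final term is determined by its set $F$. The matrix is thus a sum of $N^{O((\mu+1)\log N)}$ matrices of rank at most 1. ∎

Unlike Theorem 6, this result bounds only the size of the automaton, and its weights may be negative.

## 8. Conclusion

We classified exact search and normalization for all finite-state templates with boundedly many components. Overlap, disconnection and unbounded size are each compatible with polynomial time. The problems become hard exactly when one occurrence can pass through two switches. In every other case the log-linear model reduces, at polynomial cost, to a chart with local weights. Because the criterion is efficiently decidable, a family of candidate properties can be checked before property selection begins.

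Two questions remain open. One concerns templates with unboundedly many components, for which the counting argument of Lemma 5 fails. The other is whether the factor $\log N$ in Theorem 10 can be removed.

## References

Bauer, A. and S. Nakajima (2019). Polynomial-time exact MAP inference on discrete models with global dependencies. arXiv:1912.12090.

Bozapalidis, S. and O. Louscou-Bozapalidou (1983). The rank of a formal tree power series. *Theoretical Computer Science 27*.

Carbonnel, C., M. Romero, and S. Živný (2020). Point-width and Max-CSPs. *ACM Transactions on Algorithms 16*.

Chen, J., X. Huang, I. A. Kanj, and G. Xia (2006). Strong computational lower bounds via parameterized complexity. *Journal of Computer and System Sciences 72*.

Geman, S. and M. Johnson (2002). Dynamic programming for parsing and estimation of stochastic unification-based grammars. In *Proceedings of ACL*.

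Grohe, M. (2007). The complexity of homomorphism and constraint satisfaction problems seen from the other side. *Journal of the ACM 54*.

Gurski, F. and E. Wanke (2000). The tree-width of clique-width bounded graphs without $K_{n,n}$. In *Proceedings of WG*.

Hoffmann, C. M. and M. J. O'Donnell (1982). Pattern matching in trees. *Journal of the ACM 29*.

Huang, L. (2008). Forest reranking: Discriminative parsing with non-local features. In *Proceedings of ACL*.

Kolmogorov, V. and R. Takhanov (2016). Inference algorithms for pattern-based CRFs on sequence data. *Algorithmica 76*.

Miyao, Y. and J. Tsujii (2002). Maximum entropy estimation for feature forests. In *Proceedings of HLT*.

Provan, J. S. and M. O. Ball (1983). The complexity of counting cuts and of computing the probability that a graph is connected. *SIAM Journal on Computing 12*.

Riezler, S. (1997). Probabilistic constraint logic programming. arXiv:cmp-lg/9711001.

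Sæther, S. H., J. A. Telle, and M. Vatshelle (2015). Solving #SAT and MaxSAT by dynamic programming. *Journal of Artificial Intelligence Research 54*.

Schützenberger, M. P. (1961). A remark on finite transducers. *Information and Control 4*.

Sima'an, K. (1996). Computational complexity of probabilistic disambiguation by means of tree-grammars. In *Proceedings of COLING*.

Thatcher, J. W. and J. B. Wright (1968). Generalized finite automata theory with an application to a decision problem of second-order logic. *Mathematical Systems Theory 2*.

Weber, A. and H. Seidl (1991). On the degree of ambiguity of finite automata. *Theoretical Computer Science 88*.

Ye, N., W. S. Lee, H. L. Chieu, and D. Wu (2009). Conditional random fields with high-order features for sequence labeling. In *Advances in Neural Information Processing Systems 22*.
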